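# LOCAL DESCRIPTIONS OF DEPENDENT DATA: A SHARP APPROXIMATION THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local description of $m$ labeled $n$-bit points consists of retained examples, whose contents are free, and a program that labels each point separately. Myrisiotis characterized one-way functions by the hardness of estimating its length when the concept is independent of the points. We determine what happens without that independence. Fix a polynomial sample size $m\ge n$ and $\varepsilon>0$. At every large enough polynomial time bound, it is NP-hard under randomized reductions to distinguish length at most $m/n^{1-\varepsilon}$ from length at least $(1-o(1))m$. The samples are independent draws from one distribution, labeled by a concept chosen jointly with it, and no program alone shortens them by more than $o(m)$ bits. Conversely, if infinitely-often one-way functions do not exist, then on every samplable distribution the length can be estimated within a factor $n^{1+\varepsilon}$, with any inverse-polynomial error, at all large enough polynomial time bounds. Hence, when $m\ge n^\kappa$ with $\kappa>1$, average-case hardness of factor-$n^\alpha$ estimation is equivalent to average-case hardness of NP for $0\le\alpha<1$, and to infinitely-often one-way functions for $1<\alpha<\kappa$.

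**Contents.** 1. Introduction. 2. Preliminaries. 3. Sparse Solutions of Linear Systems. 4. Hardness on Concept-Labeled Samples. 5. Easiness without One-Way Functions. 6. The Threshold. References.

## 1. Introduction

A sample compression scheme keeps a few examples and recovers all the labels from them [LW86]. Myrisiotis [Myr] studies the length of the shortest such description for a universal pointwise decoder. A description, or *certificate*, pays for the positions of its retained points, one tag bit per retained point, and a program. It does not pay for the retained points' contents.

The converse theorem of [Myr] estimates this length efficiently when one-way functions do not exist. It assumes that the concept is drawn independently of the points. In distribution-free learning, the concept and the point distribution may be chosen together. We ask whether the converse extends to that setting, perhaps with a worse approximation.

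We show that an extension with approximation factor $n^{1-\varepsilon}$ would derive one-way functions from the average-case hardness of NP. With factor $n^{1+\varepsilon}$, a converse holds for every samplable distribution, provided that infinitely-often one-way functions do not exist. The threshold is therefore the point length $n$, the number of free bits supplied by one retained example.

### 1.1. Our Results

The *price* of a certificate is its charged length. Its *full length* instead charges $n+1$ bits per retained point, plus the program. The decoder has $t$ steps per query and reads a public random tape. We write $\mathsf{pSC}^t_\theta$ and $\mathsf{pFC}^t_\theta$ for the $\theta$-quantiles, over that tape, of the minimum price and the minimum full length. The task of *$\alpha$-estimation* is to return a value in
$$[\mathsf{pSC}^t_{1/2},\ n^\alpha\,\mathsf{pSC}^t_{3/4}].$$
The case $\alpha=0$ is the task of [Myr].

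**Table 1.** The assumption equivalent to average-case hardness of $\alpha$-estimation.

| Data | Exponent | Equivalent assumption |
|---|---|---|
| Concept independent of the points, $m\ge 8n$ | $\alpha=0$ | One-way functions [Myr] |
| Any samplable data, $m\ge n$ | $0\le\alpha<1$ | NP is hard on average |
| Any samplable data, $m\ge n^\kappa$ | $1<\alpha<\kappa$ | Infinitely-often one-way functions |

The first row concerns hardness at all large lengths. The other two concern hardness at infinitely many lengths.

**The lower bound.** The main theorem uses no assumption.

**Theorem 1.1** (Informal; restated as Theorem 4.4). *Fix $\varepsilon>0$ and a polynomial sample size $m\ge n$. A randomized polynomial-time reduction maps a circuit to $m$ independent examples from one distribution, labeled by a concept. At every large enough polynomial clock, with high probability:*

1. *if the circuit is satisfiable, then $\mathsf{pSC}^t_1\le m/n^{1-\varepsilon}$;*
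2. *if it is unsatisfiable, then $\mathsf{pSC}^t_{1/2}\ge(1-o(1))m$;*
3. *in both cases, $\mathsf{pFC}^t_{1/2}\ge(1-o(1))m$.*

Retaining every point costs $m+O(\log m)$. For $m=8n$, it is thus NP-hard to distinguish price $O(m^\varepsilon)$ from essentially no compression. Additive tolerance $(1/2-\varepsilon)m$ is also NP-hard, whereas tolerance $m/2+O(\log m)$ is trivial.

The short certificates in the hardness proofs of [Myr] retain no points. Item 3 shows that ours must retain points.

**The matching converse.** The next theorem allows arbitrary dependence among points and labels.

**Theorem 1.2** (Informal; restated as Theorem 5.2). *Assume infinitely-often one-way functions do not exist. Fix a polynomial sample size $m\ge n$, a samplable distribution of datasets, $\varepsilon>0$ and an inverse-polynomial error. At all large enough polynomial clocks, an efficient algorithm returns, with that error, a value between $\mathsf{pSC}^t_{1/2}$ and $n^\varepsilon(\mathsf{pFC}^t_{3/4}+1)$.*

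Full length is at most $n+1$ times price. The two theorems therefore meet at exponent one.

**Theorem 1.3** (Informal; restated as Theorem 6.1). *Fix a polynomial sample size $m\ge n$. For $0\le\alpha<1$, $\alpha$-estimation is hard on average if and only if NP is hard on average. If $m\ge n^\kappa$ and $1<\alpha<\kappa$, it is hard on average if and only if infinitely-often one-way functions exist.*

**Global and pointwise descriptions.** Theorem B.2 of [Myr] gives data that a constant-length program labels when it sees all the points, but whose price is at least about $m/2$. Its labels do not come from a concept. Corollary 4.5 raises the bound to $(1-o(1))m$, on independent examples labeled by a concept.

### 1.2. Our Techniques

The reduction starts from a binary linear system with $N$ unknowns. The system either has a solution of weight $N^\gamma$ or has none of weight $N^{1-\gamma}$. We share the concept among $N$ parties so that a set of parties can recover it exactly when it contains the support of a solution. Each party's share is then spread over the sample by polynomial evaluation, and each point carries pieces of a few shares.

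A sparse solution tells the compressor which points to retain. If there is no sparse solution, expansion shows that even $(1-o(1))m$ points expose too few parties. Their labels are then uniform given their contents, and a union bound over certificates finishes the proof. The argument is information-theoretic, so it applies to any decoder running time.

For the converse, a conditional sampler predicts labels with regret proportional to the full length. Boosting turns its training examples into a certificate. Each round requires a new sampler, built from the earlier ones, so we use only constantly many rounds. This costs the factor $n^\varepsilon$.

### 1.3. Other Related Work

Hirahara [Hir22] used secret sharing to prove NP-hardness of finding a short consistent program, with a subpolynomial approximation factor. Huang–Ilango–Ren [HIR23] obtain near-optimal gaps for conditional time-bounded Kolmogorov complexity from witness encryption, and unconditional results for decoders that cannot read their whole conditioning input. In these reductions the positive instances have short programs. The remark after Theorem 5.2 gives a barrier to obtaining our gap from such instances.

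The closest precedent for Theorem 1.3 is Hirahara–Nanashima's characterization of Pessiland [HN26]. They place the boundary between NP-hardness and one-way functions at approximation factor about $\ell$, the advice complexity of sampling, for agnostic learning of programs. Our measure has free retained examples and requires exact agreement on a finite dataset. As far as we know, no NP-hardness result was known for it.

Section 3 proves a hardness result for syndrome decoding. Polynomial-factor hardness for decoding and lattice problems was obtained in 2026 by power-sum methods [Ope26]; see [Gao26, Res26] for later work. We use that idea together with the powering map of Parvaresh–Vardy [PV05]. We claim no priority for Lemma 3.2, and include a short proof because we need both of its weight bounds.

Section 4 combines span-program secret sharing [KW93], ramp sharing [Sha79, BM84] and a small-bias concept [AGHP92]. Its use of expansion follows gap amplification by dispersers [Uma99]. Section 5 combines universal extrapolation [IL90, HN23] with compression by boosting [Fre95].

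### 1.4. Discussion

Our factors are measured in the point length $n$, not the input length $mn$. The converse assumes more than that of [Myr], since it excludes infinitely-often one-way functions, and in return it holds at all large lengths. Its clock depends on the requested error. We do not address exact computation of a single quantile.

### 1.5. Open Problems

**Open Problem 1.** Does Theorem 1.2 hold with $n^\varepsilon$ replaced by a power of $\log n$? Logarithmically many boosting rounds would suffice combinatorially, but nesting that many samplers need not take polynomial time.

**AI Disclosure.** An AI system produced this text and its proofs.

### 1.6. Paper Organization

Section 2 fixes the model. Sections 3 and 4 prove the lower bound, Section 5 proves the converse, and Section 6 combines them.

## 2. Preliminaries

Logarithms have base two, $[m]=\{1,\dots,m\}$, and PPT means probabilistic polynomial time. A polynomial schedule is a polynomially bounded, polynomial-time computable integer function of $n$. Throughout, $m=m(n)\ge n$ is such a schedule. We use the convention $0^0=1$.

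### 2.1. Certificates and Sampling

We follow [Myr, Section 2.1]. Fix an efficiently universal machine $U$. Every fixed procedure has a constant-length header, which may be followed by any payload, and $U$ simulates it with polynomial overhead.

A dataset consists of $x\in(\{0,1\}^n)^m$ and $y\in\{0,1\}^m$. A certificate consists of a set $A\subseteq[m]$, a tag bit for each index in $A$, and a program $\beta$. Let $L_A$ list the retained points and their tags in index order. On a public tape $w\in\{0,1\}^t$, the certificate labels a query $z$ by running $U(\beta,L_A,w,z)$ for $t$ steps, with default answer zero. It is *valid on $w$* if it labels every $x_j$ by $y_j$.

With $k=|A|$, its price and full length are, respectively,
$$\lceil\log(m+1)\rceil+\Big\lceil\log\binom mk\Big\rceil+k+|\beta|
\qquad\text{and}\qquad k(n+1)+|\beta|.$$
The quantile $\mathsf{pSC}^t_\theta(x,y)$ is the least $s$ such that at least a $\theta$ fraction of tapes admit a valid certificate of price at most $s$. It is $\infty$ if there is no such $s$. Define $\mathsf{pFC}^t_\theta$ in the same way from full length. Then
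$$\mathsf{pFC}^t_\theta\le(n+1)\,\mathsf{pSC}^t_\theta.\tag{1}$$

A dataset is *consistent* if equal points have equal labels. An inconsistent dataset has no valid certificate. At every large enough polynomial clock, a consistent dataset has a *lookup certificate* that retains all points, is valid on every tape, and has price $m+O(\log m)$.

We use two counts. At most $2^{s+1}$ certificates have price at most $s$ [Myr, Lemma 3.1]. At most $(s+1)2^{s+1}\le2^{2s+1}$ pairs of strings $(L,\beta)$ have total length at most $s$. On a fixed tape, each such pair defines a fixed function of the query.

A distribution $D=(D_n)$ of datasets is *samplable* if a PPT algorithm generates $D_n$ from $1^n$.

**Definition 2.1** (Average-case hardness). We call $\alpha$-estimation *hard on average* if there are a samplable $D$ and positive polynomials $p,t_0$ with the following property. At every polynomial clock $t\ge t_0$, every PPT algorithm fails on $D_n$ with probability greater than $1/p(n)$ for infinitely many $n$.

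We call NP *hard on average* if there are a language in NP, a samplable ensemble $(E_\nu)$ and a positive polynomial $p$ such that every PPT decider, given $1^\nu$, errs on $E_\nu$ with probability greater than $1/p(\nu)$ for infinitely many $\nu$.

### 2.2. Cryptographic Background

A polynomial-time function is *infinitely-often one-way* if no PPT algorithm inverts it with inverse-polynomial probability at all large input lengths. We import two standard results.

**Theorem 2.2** (Conditional sampling [IL89]; see also [HIL+23]). *Assume infinitely-often one-way functions do not exist. Let a PPT sampler output a pair $(V,Y)$ on input $1^n$, and let $q$ be a positive polynomial. There is a PPT algorithm $P$ such that, for all large $n$, the pair $(V,P(1^n,V))$ is within total variation distance $1/q(n)$ of $(V,Y)$.*

**Theorem 2.3** (Pseudorandom functions [HILL99, GGM86]). *If infinitely-often one-way functions exist, there is a polynomial-time family $F_k:\{0,1\}^\lambda\to\{0,1\}$, with $k\in\{0,1\}^\lambda$, that no PPT oracle test distinguishes from a random function with advantage $1/2$ at all large $\lambda$.*

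Finite fields of characteristic two, and their extensions, can be constructed deterministically in time polynomial in their degrees [Sho90].

## 3. Sparse Solutions of Linear Systems

The first lemma recognizes power sums. It is a form of the syndrome analysis of binary BCH codes.

**Lemma 3.1** (Power sums). *Let $S_0,\dots,S_{J-1}$ lie in an algebraically closed field $\mathbb K$ of characteristic two, with $S_{2e}=S_e^2$ whenever $2e<J$. Let $3r\le J$, and suppose that the matrix $(S_{e+f})_{0\le e<J-r,\ 0\le f\le r}$ has rank at most $r$. Then some $A\subseteq\mathbb K$ with $|A|\le r$ satisfies*
$$S_e=\sum_{\omega\in A}\omega^e\qquad(0\le e<J-r).$$

*Proof.* A column dependence gives a monic polynomial $Q=\sum_fQ_fX^f$ of degree at most $r$ with $\sum_fQ_fS_{e+f}=0$ for $e<J-r$. Let $\lambda$ be the linear functional on $\mathbb K[X]$ that vanishes on multiples of $Q$ and has $\lambda(X^e)=S_e$ for $e<\deg Q$. By the recurrence, $\lambda(X^e)=S_e$ for all $e<J-r$.

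The map $P\mapsto\lambda(P^2)+\lambda(P)^2$ is additive, and scaling $P$ by $a$ scales its value by $a^2$. It vanishes on multiples of $Q$. It also vanishes on $X^e$ for $e<\deg Q$, because $2e<J-r$. Hence $\lambda(P^2)=\lambda(P)^2$ for every $P$.

If $P$ vanishes at all roots of $Q$, then $Q$ divides some $P^{2^u}$, and so $\lambda(P)=0$. Therefore $\lambda(P)=\sum_{Q(\omega)=0}c_\omega P(\omega)$ for suitable constants $c_\omega$. Taking $P$ equal to one at $\omega$ and zero at the other roots gives $c_\omega=c_\omega^2$. Let $A=\{\omega:c_\omega=1\}$. ∎

The size of a circuit counts its inputs and its gates, which have fan-in at most two.

**Lemma 3.2** (Sparse solutions). *For every $0<\gamma<1$ there are $\zeta_0>0$ and a deterministic polynomial-time algorithm with the following property. Given $1^N$, for large $N$, and a circuit of size at most $N^{\zeta_0}$, it outputs a binary matrix $H$ with $N$ columns and a vector $b\ne0$.*

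1. *If the circuit is satisfiable, then $Hz=b$ has a solution over $\mathbb F_2$ of weight at most $N^\gamma$.*
2. *Otherwise, it has no solution of weight at most $N^{1-\gamma}$.*

*Proof.* We encode an assignment as a field element $W$, and represent the matrix $(W^{e+f})$ by a sparse vector. Conversely, a sparse vector gives a matrix of low rank, to which Lemma 3.1 applies.

*Parameters.* Put $k=\lceil4/\gamma\rceil$ and $\zeta_0=(k+2)^{-2}$. With one variable per input and gate, satisfiability becomes a system of equations
$$\sum_{i,j=0}^dc_{ij}\psi_i\psi_j=0$$
over $\mathbb F_2$, where $\psi_0=1$ and $1\le d\le N^{\zeta_0}$. Let $q$ be the largest power of two not exceeding $N^{1/(k+2)}$. Set $h=\lfloor q/(2kd)\rfloor$ and $J=h^k$. For large $N$,
$$(d+1)^2\le q,\qquad K:=\lfloor J/3\rfloor=\Omega(N^{1-3/(k+2)}),\qquad K\ge N^{1-\gamma}.$$

Let $\mathbb F=\mathbb F_q(\xi)$ have degree $d$ over $\mathbb F_q$. For $u\in\mathbb F_q$, let $\Lambda_u$ be the Lagrange polynomial of degree below $q$ that is one at $u$ and zero elsewhere on $\mathbb F_q$. For $0\le e<J$ with base-$h$ digits $e_0,\dots,e_{k-1}$, and $a\in\mathbb F_q^k$, write $a^{[e]}=\prod_\nu a_\nu^{e_\nu}$.

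A *block* is a binary vector $z$ indexed by $\mathbb F_q\times\mathbb F_q^k$. It defines the $J\times J$ matrix
$$M(z)_{e,f}=\sum_{u,a}z_{u,a}\,\Lambda_u(\xi)\,a^{[e]}a^{[f]}.$$
Each summand is a matrix of rank at most one. Thus the rank of $M(z)$ is at most the weight of $z$.

*The system.* The unknowns are blocks $z^{ij}$ for $0\le i,j\le d$. Write $S^{ij}_e=M(z^{ij})_{e,0}$, and impose:

- (a) $M(z^{ij})_{e,f}=S^{ij}_{e+f}$ whenever $e+f<J$;
- (b) $S^{ij}_{2e}=(S^{ij}_e)^2$ whenever $2e<J$;
- (c) $S^{i0}_{e+1}=\sum_{j=1}^d\xi^{j-1}S^{ij}_e$ whenever $e+1<J$;
- (d) $z^{ij}=z^{ji}$, and $\sum_{i,j}c_{ij}z^{ij}=0$ for each quadratic equation;
- (e) $S^{00}_0=1$.

Squaring is $\mathbb F_2$-linear, so these conditions form a binary linear system of polynomial size. Condition (e) makes its right side nonzero. There are at most $q^{k+2}\le N$ unknowns, and we pad the matrix with zero columns.

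*Completeness.* Given a satisfying $\psi$, put $W=\sum_{j=1}^d\xi^{j-1}\psi_j$. For $0\le\nu<k$, choose $Y_\nu\in\mathbb F_q[X]$ of degree below $d$ with $Y_\nu(\xi)=W^{h^\nu}$. Let $z$ be the block with ones at the $q$ positions $(u,(Y_\nu(u))_\nu)$.

The polynomial $\prod_\nu Y_\nu^{e_\nu+f_\nu}$ has degree below $2khd\le q$. Interpolating it at $\xi$ gives $M(z)_{e,f}=W^{e+f}$. Hence the blocks $z^{ij}=\psi_i\psi_jz$ satisfy (a)–(e). Their total weight is at most $q^2\le N^\gamma$.

*Soundness.* Suppose a solution has total weight at most $K$. By (a) and (b), Lemma 3.1 applies to each block, with $r$ equal to its weight. We obtain sets $A_{ij}$ in the algebraic closure of $\mathbb F$, of total size at most $K$, such that
$$S^{ij}_e=\sum_{\omega\in A_{ij}}\omega^e\qquad(0\le e\le K).$$
Let $\chi_{ij}$ be the indicator of $A_{ij}$, and let $\Omega$ be the union of these sets.

Since $|\Omega|\le K$, a function $\phi$ on $\Omega$ with $\sum_\omega\phi(\omega)\omega^e=0$ for all $e<K$ is zero, by the Vandermonde determinant. Conditions (c) and (d) therefore give, on $\Omega$,
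$$\omega\chi_{i0}(\omega)=\sum_{j=1}^d\xi^{j-1}\chi_{ij}(\omega),\qquad
\chi_{ij}=\chi_{ji},\qquad\sum_{i,j}c_{ij}\chi_{ij}=0.$$

By (e), there is some $\omega\in A_{00}$. Put $\psi_j=\chi_{0j}(\omega)$, so that $\psi_0=1$. The first identity with $i=0$ says $\omega=\sum_{j\ge1}\xi^{j-1}\psi_j$. For general $i$, it then says
$$\sum_{j=1}^d\xi^{j-1}\psi_i\psi_j=\sum_{j=1}^d\xi^{j-1}\chi_{ij}(\omega).$$
These powers of $\xi$ are linearly independent, so $\chi_{ij}(\omega)=\psi_i\psi_j$. The last identity shows that $\psi$ satisfies every equation. ∎

## 4. Hardness on Concept-Labeled Samples

### 4.1. The Sampler

Fix an integer $c\ge8$, and let $n$ be large. Let $g$ be the largest power of two not exceeding $n^{1/c}$, and put
$$N=g^{c-3},\quad K=N/g,\quad\rho=g^2/N,\quad
\ell=\lfloor\rho m/g\rfloor,\quad\tau=\lfloor(1-2/g)\rho m\rfloor.$$
Since $m\ge n\ge g^c$, we have
$$\rho m\ge g^5,\qquad\ell N\ge gm/2,\qquad\ell\le\tau,\qquad\ell+\tau\le(1-1/g)\rho m.\tag{2}$$

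Let $\mathbb E$ be the field with $2^N$ elements. Identify it linearly with $\mathbb F_2^N$, with inner product $\langle\cdot,\cdot\rangle$. Partition $[N]$ into $g^2$ groups of equal size.

The sampler receives a binary matrix $H$ with $N$ columns and a vector $b\ne0$. For each row $j$, it draws a uniform polynomial $R_j\in\mathbb E[X]$ of degree below $\ell$. For each column $i$, it draws a uniform polynomial $Q_i$ of degree below $\tau$. It sets
$$\sigma=\sum_jb_jR_j,\qquad\sigma_i=\sum_jH_{ji}R_j,\qquad P_i=X^\tau\sigma_i+Q_i.$$
The polynomial $\sigma$ is uniform because $b\ne0$.

To draw one example, choose $u,v\in\mathbb E$ uniformly, and form $S\subseteq[N]$ by choosing one uniform index from each group. The point and its label are
$$\big(u,\ v,\ S,\ (P_i(u))_{i\in S}\big)\qquad\text{and}\qquad\langle v,\sigma(u)\rangle.$$
The point occupies at most $4g^2N\le n$ bits and is padded with zeros. The dataset consists of $m$ independent examples drawn with the same polynomials.

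We call $(u_j,v_j,S_j)_{j\in[m]}$ the *layout*. It is independent of the polynomials.

**Lemma 4.1** (Good layouts). *With probability $1-2^{-\Omega(g)}$, the layout has the following properties.*

1. *The $u_j$ are distinct, and the $m$ binary linear forms $\sigma\mapsto\langle v_j,\sigma(u_j)\rangle$ are linearly independent.*
2. *Each index belongs to between $(1-1/g)\rho m$ and $(1+1/g)\rho m$ of the sets $S_j$.*
3. *For every $I\subseteq[N]$ of size $K$, fewer than $m/g$ of the sets $S_j$ have $|S_j\cap I|<g/2$.*

*Proof.* Two of the $u_j$ coincide with probability at most $m^22^{-N}$. For $\sigma\ne0$, the mean of $(-1)^{\langle v,\sigma(u)\rangle}$ is $\Pr_u[\sigma(u)=0]\le\ell2^{-N}$. By character orthogonality, any fixed $r\ge1$ of the forms sum to zero with probability at most $2^{-\ell N}+(\ell2^{-N})^r$. Summing over subsets bounds the probability of a dependence by
$$2^{m-\ell N}+(1+\ell2^{-N})^m-1=2^{-\Omega(N)}.$$

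Each index belongs to $S$ with probability $\rho$. By Chernoff's bound and (2), item 2 fails with probability at most $2Ne^{-g^3/3}$.

For fixed $I$, the variable $|S\cap I|$ is a sum of independent bits with total mean $\rho K=g$. It is below $g/2$ with probability at most $e^{-g/8}$. The probability that this happens for at least $r=\lceil m/g\rceil$ examples is at most
$$\binom mr e^{-gr/8}\le(eg\,e^{-g/8})^r\le e^{-m/10}.$$
There are at most $2^N$ sets $I$, and $N\le m/g^3$. This proves item 3. ∎

### 4.2. Two Incompressibility Bounds

Put $s_*=\lfloor(1-8/g)m\rfloor$. Both bounds below hold for each clock $t\ge1$, polynomial or not.

**Lemma 4.2** (No sparse solution). *If $Hz=b$ has no solution of weight at most $K$, then $\Pr[\mathsf{pSC}^t_{1/2}\le s_*]\le2^{-\Omega(g)}$.*

*Proof.* Condition on a good layout, and put $r=\lfloor(1-7/g)m\rfloor$. We show that any $r$ labels are uniform given their points, and then count certificates.

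Fix $B\subseteq[m]$ of size $r$. Call an index $i$ *exposed* if it belongs to $S_j$ for more than $\tau$ values $j\in B$. Suppose that some set $I$ consists of $K$ exposed indices. By item 2 of Lemma 4.1, each of them belongs to fewer than $3\rho m/g$ sets $S_j$ with $j\notin B$. Hence
$$\sum_{j\notin B}|S_j\cap I|<3\rho mK/g=3m.$$
At least $7m/g$ examples lie outside $B$. By item 3, at least $6m/g$ of them contribute at least $g/2$ each. The sum is therefore at least $3m$, a contradiction.

Thus fewer than $K$ indices are exposed, and their columns do not span $b$. Choose a binary vector $\eta$ that is orthogonal to those columns and has $\langle\eta,b\rangle=1$. For any polynomial $\sigma'$ of degree below $\ell$, adding $\eta_j\sigma'$ to each $R_j$ preserves the distribution of the $R_j$. It fixes every exposed $\sigma_i$ and adds $\sigma'$ to $\sigma$. Consequently $\sigma$ is independent of the family of exposed polynomials $P_i$.

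For an unexposed $i$, the points in $B$ contain at most $\tau$ values of $P_i$, at distinct arguments. The polynomial $Q_i$ makes these values uniform and independent of all the other polynomials. So the points $(x_j)_{j\in B}$ are independent of $\sigma$. By item 1, the labels $(y_j)_{j\in B}$ are uniform given these points.

Now fix a tape and a certificate of price at most $s_*$. It retains at most $s_*\le r$ points. Extend its retained set to a set $B$ of size $r$. Its answers on $B$ are determined by $(x_j)_{j\in B}$, so it is valid with probability at most $2^{-r}$.

The expected fraction of tapes admitting a valid certificate of price at most $s_*$ is therefore at most $2^{s_*+1-r}$. By Markov's inequality, this fraction reaches $1/2$ with probability at most $2^{s_*+2-r}\le2^{3-m/g}$. Adding the probability of a bad layout finishes the proof. ∎

**Lemma 4.3** (No short program). *For every $H$ and $b\ne0$, we have $\Pr[\mathsf{pFC}^t_{1/2}\le s_*]\le2^{-\Omega(g)}$.*

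*Proof.* We first bound the probability that a fixed function $h:\{0,1\}^n\to\{0,1\}$ labels the whole dataset correctly.

For $u\in\mathbb E$, let $a_u$ be the probability over $v$ and $S$ that $h$ is correct on the example with first entry $u$. It is determined by the tuple $(\sigma(u),P_1(u),\dots,P_N(u))$. At any $\ell$ distinct arguments these tuples are independent and uniform, since $\sigma$ is uniform and $\ell\le\tau$. The $a_u$ are therefore $\ell$-wise independent. The label is unbiased given the point unless $v=0$, so $\mathbf E\,a_u\le1/2+2^{-N}$.

Let $a=2^{-N}\sum_ua_u$, and put $j=2\lfloor\ell/2\rfloor$. In the expansion of $\mathbf E(a-\mathbf Ea)^j$, a term vanishes if some argument occurs exactly once. At most $2^{Nj/2}j^j$ terms remain, each of absolute value at most $2^{-Nj}$. Markov's inequality and (2) give
$$\Pr[a>\mathbf Ea+2^{-N/4}]\le(j2^{-N/4})^j\le2^{-Nj/8}\le2^{-m}.$$
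Hence $h$ is correct on all the examples with probability
$$\mathbf E\,a^m\le2^{-m}+(1/2+2^{1-N/4})^m\le3\cdot2^{-m}.$$

On each tape, take a union bound over all pairs of strings $(L,\beta)$ of total length at most $s_*$. These include every possible list of retained points within that length. Averaging over tapes and applying Markov's inequality gives
$$\Pr[\mathsf{pFC}^t_{1/2}\le s_*]\le12(s_*+1)2^{s_*-m}\le2^{-\Omega(g)}.\qquad∎$$

### 4.3. The Hardness Theorem

**Theorem 4.4** (Restatement of Theorem 1.1). *Fix $0<\varepsilon<1$ and a polynomial schedule $m\ge n$. There are a constant $\zeta>0$, a polynomial $t_0$ and a PPT reduction with the following property. Given $1^n$ and a circuit of size at most $n^\zeta$, the reduction chooses a point distribution and a concept, and outputs $m$ independent labeled examples. For all large $n$ and each $t\ge t_0(n)$, with probability at least $1-2^{-n^\zeta}$:*

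1. *if the circuit is satisfiable, then $\mathsf{pSC}^t_1\le m/n^{1-\varepsilon}$;*
2. *if it is unsatisfiable, then $\mathsf{pSC}^t_{1/2}\ge(1-n^{-\zeta})m$;*
3. *in both cases, $\mathsf{pFC}^t_{1/2}\ge(1-n^{-\zeta})m$.*

*Proof.* Choose $c\ge8$ with $7/c\le\varepsilon$. Apply Lemma 3.2 with $\gamma=1/c$ and the parameter $N$ above, and run the sampler on the resulting $(H,b)$. Put $\zeta=\min\{\zeta_0/2,1/(2c)\}$. For large $n$ we have $N\ge\sqrt n$, so the circuit is small enough for that lemma.

Since $N^{1/c}\le g$, a satisfiable circuit gives a solution of weight at most $g$. An unsatisfiable circuit gives no solution of weight at most $K$. Items 2 and 3 follow from Lemmas 4.2 and 4.3.

For item 1, fix a good layout and a solution with support $I$, where $|I|\le g$. For each $i\in I$, retain $\ell+\tau$ points whose sets contain $i$. Such points exist by (2) and item 2 of Lemma 4.1. The tags are zero, and the program's payload lists $I$.

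The decoder computes its parameters from the query length. It interpolates each $P_i$ with $i\in I$, reads $\sigma_i$ from the top $\ell$ coefficients, and forms $\sum_{i\in I}\sigma_i=\sigma$. It returns $\langle v,\sigma(u)\rangle$ for the query's entries $u,v$. This fixed procedure ignores the public tape and runs on $U$ within a polynomial time $t_0$.

At most $g\rho m=m/g^{c-6}$ points are retained. The price is therefore
$$O\big((m/g^{c-6}+g)\log n\big)=O(mn^{6/c-1}\log n),$$
which is at most $m/n^{1-\varepsilon}$ for large $n$. ∎

**Corollary 4.5** (Global versus pointwise). *For every polynomial schedule $m\ge n$, there is a samplable distribution of independent concept-labeled examples with the following property. With probability $1-o(1)$, one fixed polynomial-time program computes all the labels from the full point vector. Yet, for each clock $t$, with probability $1-o(1)$ we have $\mathsf{pSC}^t_{1/2}\ge(1-o(1))m$.*

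*Proof.* Let $H$ be the identity matrix and $b$ the all-ones vector. The only solution has weight $N>K$, so Lemma 4.2 applies. On a good layout, the global program interpolates every $P_i$ and computes $\sigma=\sum_i\sigma_i$. ∎

## 5. Easiness without One-Way Functions

Let $\mathcal T$ be the set of powers of two not exceeding $m$. A *weighting rule* is a PPT algorithm that receives $1^n$, a dataset and $T\in\mathcal T$, and outputs positive integer weights $\omega_1,\dots,\omega_m$. Let $W$ be their sum. The *weighted error* of a hypothesis is the total weight of its mistakes divided by $W$.

To *draw* an example, reduce a uniform $\lceil\log W\rceil$-bit integer modulo $W$, with $\omega_i$ residues assigned to index $i$. This selects $i$ with probability at least $\omega_i/(2W)$. A *training list* consists of independent draws, and its length is uniform in $\{0,\dots,T-1\}$.

**Lemma 5.1** (Prediction). *Assume infinitely-often one-way functions do not exist. Fix a samplable $D$, a weighting rule and a positive polynomial $q$. There are a PPT predictor $P$ and a constant $C$ such that, for all large $n$ and each clock $t$, the following holds with probability at least $1-1/q(n)$ over the dataset.*

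*If $f=\mathsf{pFC}^t_{1/2}(x,y)$ is finite, then for every $T\in\mathcal T$ the hypothesis $z\mapsto P(1^n,T,Z,z;r)$ has expected weighted error at most $(6f+C\log n)/T$. The expectation is over the weights, the training list $Z$ and the predictor's coins $r$.*

*Proof.* We bound the mistakes of an ideal predictor, and then approximate it by Theorem 2.2. Put $\delta=1/(2mq(n))$, and fix $T$.

Sample the dataset, then the weights, and then $T$ independent draws $(Z_1,Y_1),\dots,(Z_T,Y_T)$. Let $\pi_j$ be the conditional probability of the observed $Y_j$, given the earlier draws and $Z_j$. This probability refers to the whole experiment and does not condition on the dataset.

For a fixed function $h$, the ratio $\mathbf 1[h(Z_j)=Y_j]/\pi_j$ has conditional mean at most one. Hence
$$\mathbf E\prod_{j=1}^T\frac{\mathbf 1[h(Z_j)=Y_j]}{\pi_j}\le1.\tag{3}$$

Let $\mathcal C_f$ be the event that $\mathsf{pFC}^t_{1/2}=f$. On this event, at least half of the tapes admit a pair $(L,\beta)$ of total length at most $f$ that labels every draw correctly. Summing (3) over such pairs and averaging over tapes gives
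$$\mathbf E\Big[\mathbf 1_{\mathcal C_f}\prod_j\pi_j^{-1}\Big]\le2^{2f+2}.$$

Put $M(x,y)=\mathbf E[\sum_j(1-\pi_j)\mid x,y]$. Since $1/\pi\ge2^{1-\pi}$ for $0<\pi\le1$, Jensen's inequality gives $\mathbf E[\mathbf 1_{\mathcal C_f}2^M]\le2^{2f+2}$. By Markov's inequality, the probability that $\mathcal C_f$ holds but
$$M\le3f+3+\log(1/\delta)\tag{4}$$
fails is at most $\delta2^{-f-1}$. These exceptions have total probability at most $\delta$.

Now choose $T$ at random, giving each value probability at least $1/(2m)$, and choose $j\in[T]$ uniformly. Let $V$ consist of $T$, the first $j-1$ draws, and $Z_j$. Apply Theorem 2.2 to $(V,Y_j)$ with error at most $\delta/(2m^2)$, obtaining $P$.

Let $\Delta(V)$ be the total variation distance between $P(1^n,V)$ and the conditional law of $Y_j$ given $V$. For each $T$, we have $\mathbf E[\Delta(V)\mid T]\le\delta/m$. So all but a $\delta$ fraction of datasets satisfy
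$$\mathbf E[\Delta(V)\mid T,x,y]\le1/m\le1/T.$$

Given $V$ and $Y_j$, the predictor errs with probability at most $1-\pi_j+\Delta(V)$. On a dataset outside both exceptional sets, its error probability is therefore at most $(M+1)/T$. Given the dataset and weights, $Z_j$ is a fresh draw, so the expected weighted error is at most twice this. Apply (4) and take a union bound over $T$. ∎

**Theorem 5.2** (Restatement of Theorem 1.2). *Assume infinitely-often one-way functions do not exist. Fix a polynomial schedule $m\ge n$, a samplable $D$, a constant $\varepsilon>0$ and a positive polynomial $p$. There are a polynomial $t_0$ and a PPT algorithm $B$ such that, for every polynomial clock $t\ge t_0$ and all large $n$,*
$$\Pr_{D_n,B}\big[\mathsf{pSC}^t_{1/2}\le B(1^n,x,y)\le n^\varepsilon(\mathsf{pFC}^t_{3/4}+1)\big]\ge1-1/p(n).$$

*Proof.* We define a boosting procedure, convert its successful runs into certificates, and estimate its success probability.

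*Boosting.* We may assume that $\varepsilon$ is rational. Put $G=\lceil n^{\varepsilon/2}\rceil$. Fix an odd constant $J$ with $G^{J/2}>2^Jm$ for all large $n$.

On a dataset and $T\in\mathcal T$, start with unit weights and perform $J$ rounds. Round $i$ draws a training list $Z^{(i)}$ and fresh coins $r_i$, and forms
$$h_i(z)=P_i(1^n,T,Z^{(i)},z;r_i).$$
It then multiplies the weight of each mistake of $h_i$ by $G$. The predictor $P_i$ comes from Lemma 5.1, with $q=2Jp$, applied to the weighting rule formed by the first $i-1$ rounds. This defines the predictors inductively. They all run in polynomial time because $J$ is constant. A run *succeeds* if the majority of $h_1,\dots,h_J$ labels the whole dataset correctly.

Except with probability $1/(2p(n))$, the dataset satisfies all $J$ conclusions of Lemma 5.1. Fix such a dataset with $f=\mathsf{pFC}^t_{1/2}$ finite, and let $C$ be the largest of the $J$ constants. Suppose that
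$$T\ge T_*:=10JG(6f+C\log n).$$
By Markov's inequality and a union bound, with probability at least $0.9$ every round has weighted error at most $1/G$. Each round then at most doubles the total weight, which ends at most $2^Jm$. An example misclassified by the majority would have weight at least $G^{J/2}>2^Jm$. So the run succeeds.

*Certificates.* Read $r_1,\dots,r_J$ from consecutive blocks of the public tape. A successful run gives a certificate valid on that tape. It retains the at most $JT$ training points, with their labels as tags. Its payload lists $T$, the lengths of the training lists, and the position of each list entry among the retained points. Its fixed program recomputes the majority.

The price is at most $s_T=C'T\lceil\log(m+1)\rceil$ for an integer constant $C'$. Choose a polynomial $t_0$ that accommodates this program, its coins and the lookup certificate. For $t\ge t_0$, if runs with parameter $T$ succeed with probability at least $1/2$, then at least half of the tapes admit such a certificate. In that case $\mathsf{pSC}^t_{1/2}\le s_T$.

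*The estimator.* On an inconsistent dataset, $B$ returns $\infty$, which is correct. On a consistent dataset $f$ is finite. There $B$ performs $n$ independent runs for each $T$, and *accepts* $T$ if at least $0.7n$ of them succeed. It returns the minimum of the lookup price and the values $s_T$ for accepted $T$.

By Hoeffding's inequality, except with probability $me^{-0.08n}$, it accepts every $T$ with success probability at least $0.9$ and no $T$ with success probability below $1/2$. Its output is then at least $\mathsf{pSC}^t_{1/2}$.

If $T_*\le m/2$, some $T\in\mathcal T$ between $T_*$ and $2T_*$ is accepted. Otherwise the lookup price is at most $2m\le4T_*$. In both cases the output is
$$O\big(G(f+\log n)\log n\big)\le n^\varepsilon(f+1)$$
for large $n$. Finally, $f\le\mathsf{pFC}^t_{3/4}$, and the total failure probability is at most $1/p(n)$. ∎

This theorem gives a barrier to proving Theorem 4.4 without retained points. Suppose that the positive instances of a reduction had certificates with no retained points and program length at most $m/n^\varepsilon$, for some $0<\varepsilon<1$. Theorem 5.2, with exponent $\varepsilon/2$, would separate them on average from instances with $\mathsf{pSC}^t_{1/2}>m/2$. Such a reduction, valid at all large polynomial clocks, would therefore derive infinitely-often one-way functions from the average-case hardness of NP.

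## 6. The Threshold

**Theorem 6.1** (Restatement of Theorem 1.3). *Fix a polynomial schedule $m\ge n$ and a constant $\alpha$. Hardness is meant as in Definition 2.1.*

1. *If $0\le\alpha<1$, then $\alpha$-estimation is hard on average if and only if NP is hard on average.*
2. *If $1<\alpha<\kappa$ and $m(n)\ge n^\kappa$, then $\alpha$-estimation is hard on average if and only if infinitely-often one-way functions exist.*

*Proof.* We prove the four implications separately.

*Item 1, hardness.* Let a language, an ensemble $(E_\nu)$ and a nondecreasing polynomial $p$ witness that NP is hard on average. Apply Theorem 4.4 with $0<\varepsilon<1-\alpha$. Choose an integer $a$ such that every instance from $E_\nu$ converts to a satisfiability instance of size at most $\nu^{a\zeta}$, for large $\nu$. To sample $D_n$, draw an instance from $E_{\lfloor n^{1/a}\rfloor}$, convert it, and run the reduction.

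At any clock $t\ge t_0$, except with probability $2^{-n^\zeta}$, a correct $\alpha$-estimate is below $m/2$ exactly on the positive instances. Suppose an estimator fails with probability at most $1/(2p(n))$ at all large $n$. Taking $n=\nu^a$ gives a decider with error at most $1/p(\nu)$ at all large $\nu$, a contradiction.

*Item 1, easiness.* Suppose NP is not hard on average. Fix $D$, $p$ and any polynomial clock permitting lookup. Given a dataset, a tape $w$ and a unary bound $s$, the existence of a certificate of price at most $s$ that is valid on $w$ is an NP question. Ask it with the dataset drawn from $D_n$, with $w$ uniform, and with $s$ uniform in a polynomial range from zero past the lookup price.

Choose a decider with small enough inverse-polynomial error. By Markov's inequality, on all but a $1/(2p(n))$ fraction of datasets, its error over $w$ and its coins is at most $0.01$ for every $s$. Sampling tapes now estimates, within $0.05$ and for every $s$, the fraction of tapes that admit price at most $s$. The sampling fails with exponentially small probability.

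Return the least $s$ whose estimate is at least $0.6$, or $\infty$ on an inconsistent dataset. This value lies between $\mathsf{pSC}^t_{1/2}$ and $\mathsf{pSC}^t_{3/4}$.

*Item 2, hardness.* We use the pseudorandom mixture of [IRS22] and [Myr, Theorem 6.2], with a shorter key. Choose an integer $a$ with $1/a<\kappa-\alpha$, and put $\lambda=\lfloor n^{1/a}\rfloor$. Draw uniform points. With probability $1/2$, label them by applying $F_k$ from Theorem 2.3 to their first $\lambda$ bits, for a uniform key $k$. Otherwise use independent uniform labels.

In the first case, at every large enough polynomial clock, the price is at most $\lambda+O(\log n)$ on every tape. A correct estimate is then below $m/2$. In the second case, the certificate count gives $\mathsf{pSC}^t_{1/2}>m/2$ except with probability $2^{2-m/2}$.

An estimator with error at most $0.1$ at all large $n$ has error at most $0.2$ in each case. Uniform labels differ from those of a random function only when two prefixes collide, which has probability at most $m^22^{-\lambda}$. Taking $n=\lambda^a$ gives an oracle test with advantage $0.6-o(1)$ at all large $\lambda$. This contradicts Theorem 2.3.

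*Item 2, easiness.* Suppose infinitely-often one-way functions do not exist. For any $D$ and $p$, apply Theorem 5.2 with $0<\varepsilon<\alpha-1$. Prices are at least one, so (1) gives
$$n^\varepsilon(\mathsf{pFC}^t_{3/4}+1)\le n^\varepsilon(n+2)\,\mathsf{pSC}^t_{3/4}\le n^\alpha\,\mathsf{pSC}^t_{3/4}$$
for large $n$. Thus $B$ solves $\alpha$-estimation with error at most $1/p(n)$, at every large enough polynomial clock. ∎
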